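# On Calibrating Low Rank and Sparse Compression: The Trade-off Between Samples and Spare Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

*A layer with known weights can be compressed to rank $r$ plus $s$ non-zeros per row by reconstructing its outputs on a calibration sample. We determine how large this sample must be when the returned layer may use $q$ spare ranks. The governing quantity is*

$$N=r+s+\frac{rs}{q+1}.$$

*If the layer is exactly compressible and the features have a density on their span, then $\lfloor N\rfloor+q+1$ samples give zero test error. On sufficiently large layers no method can guarantee this with fewer than $\lfloor N\rfloor$, even for Gaussian features and with extra sparsity. For arbitrary weights, and features satisfying a lower-tail condition that covers all Gaussians, $\tilde O(\varepsilon^{-4}(N+q))$ samples give test error within $1+\varepsilon$ of optimal, provided the empirical problem is solved. Spare rank thus reduces the sample size from the product of $r$ and $s$ to their sum. The reason is that overfitting on such features is confined to a few output directions. For features that are merely in general position, we show that the product can remain necessary. The results are statistical, and no efficient solver is claimed.*

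## 1. Introduction

Yu et al. [22] compress a weight matrix $W\in\mathbf R^{m\times k}$ into $L+S$, with $L$ low-rank and $S$ sparse, by reconstructing feature maps on a small sample. They found 3,000 images sufficient, and proved a generalization bound to explain this. However, that bound becomes informative only when the number of feature vectors exceeds $mk$, the size of the uncompressed layer. Estimating the feature covariance to relative accuracy still takes $k$ vectors. We ask how many are really needed.

Each component is cheap to calibrate alone. A rank-$r$ layer needs the principal components of the outputs, which cost about $r$ samples. A layer with $s$ non-zeros per row needs about $s$ samples, up to logarithms, because every sample informs all rows at once. One might expect the sum of the two to need $r+s$.

This is false. With exact budgets the cost is $(r+1)(s+1)$, up to one sample in the noiseless case. The low-rank part couples the rows, so $r+1$ neurons can pool their sparse weights to imitate a linear relation that holds only on the sample.

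Our main observation is that this overfitting has low rank. One false relation imposes $n$ equations on the weights, and $q+1$ false relations impose $(q+1)n$. Yet all of them can be witnessed on only $r+q+1$ rows. We prove a stable form of this count. For regular features and $\tilde O(\varepsilon^{-4}(N+q))$ samples, *the test error of every fitted decomposition, less its $q$ leading principal components, is at most $1+\varepsilon$ times its training error.* We assume neither incoherence nor bounds on $L$ and $S$. For Gaussian features the covariance is arbitrary.

The overfitted directions can then be repaired. We fit at rank $r$ on one batch, and recompute the low-rank part at rank $r+q$ on another. Table 1 lists the resulting sample sizes and the lower bounds, which hold for all methods.

Table 1. Sample sizes for competing with rank $r$ and row sparsity $s$ while returning rank $r+q$. "Exact" means zero error on an exactly compressible layer. Lower bounds are worst-case and need $m,k$ large enough (Theorem 4). $\tilde O$ hides two logarithms.

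| Features | Goal | Sufficient | Necessary |
|---|---|---|---|
| Density on their span | exact | $\lfloor N\rfloor+q+1$ | $\lfloor N\rfloor$ |
| General position | exact | $(r+1)(s+1)$ | $(r+1)s$ |
| Regular with constant $\kappa$ | $1+\varepsilon$ | $\tilde O(\kappa\varepsilon^{-4}(N+q))$ | $\lfloor N\rfloor$ (Gaussian) |
| Kurtosis $K$, with $q=0$ | $1+\varepsilon$ | $\tilde O(K\varepsilon^{-4}(r+1)(s+1))$ | $(r+1)(s+1)-1$ (Gaussian) |

## 2. Related Work

**Compression by reconstruction.** The model of [22] has since been applied to language models [11, 24]. Accuracy is observed to saturate at small calibration sizes [16]. Zhang and Saab [25] analyze low-rank compression under structural assumptions on the activations. Zhang and Yang [23] sketch a calibration bound for structured pruning that depends on the number of retained channels and on their conditioning. Neither addresses the interaction of rank and sparsity.

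**Recovery of low-rank and sparse matrices.** Agarwal et al. [1], Tanner and Vary [18], and Pal et al. [14] estimate an *unknown* matrix under spikiness or incoherence conditions. In compression the matrix is known and the feature distribution is not. Boix-Adserà [4] studies this difference between learning and distillation in general. Without incoherence, the components of a good approximation can diverge [17], so we cannot cover them by norm balls.

**Techniques we build on.** Our noiseless argument is a dimension count, as in generic matrix recovery [6]. It parallels the counts for matrix rigidity [20] and subspace designs [9]. Lemma 2 adapts projection-cost preserving sampling [5]. Treating leading directions separately from a well-concentrated remainder underlies Hutch++ [12] and structured matrix learning from matrix-vector queries [2]. One-sided covariance bounds under fourth moments appear in [13]. Proposition 1(a) follows the Fourier method of [15], and Theorem 4(b) uses the polynomial quotient familiar from [10].

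## 3. Compression Model

Let $W\in\mathbf R^{m\times k}$ be known. The feature vector $x\in\mathbf R^k$ has an unknown distribution with finite second moments, and $X=[x_1,\dots,x_n]$ holds independent samples. For $\lambda\ge0$, put

$$\Sigma=\mathbb E\,xx^\top+\lambda I,\qquad \Sigma_n=\tfrac1nXX^\top+\lambda I .$$

The loss of a residual matrix $A$ is $\ell_A(x)=\|Ax\|^2+\lambda\|A\|_F^2$. Its expected and empirical values are

$$R(A)=\operatorname{tr}(A\Sigma A^\top),\qquad R_n(A)=\operatorname{tr}(A\Sigma_nA^\top).$$

Let $\mathcal S$ be any non-empty family of matrices with at most $s$ non-zeros per row. It may also impose structured patterns or quantized values. The benchmark is

$$\mathrm{OPT}=\inf\{R(W-L-S):\ \operatorname{rank}(L)\le r,\ S\in\mathcal S\}, \tag{1}$$

and $\mathrm{OPT}_n$ is the same infimum for $R_n$. This is the regularized objective of [22] with targets $y=Wx$. Remark 3 treats their global cardinality constraint.

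The restriction to $y=Wx$ is needed. With arbitrary targets, even $y=\langle v,x\rangle$ for an unknown $v$ requires $k$ samples. The features may come from earlier compressed layers, if those were fitted on separate samples.

**Projected form.** If $P$ is the orthogonal projection onto the column space of $L$, then replacing $L$ by $P(W-S)$ increases neither $R$ nor $R_n$. We therefore take every fitted residual in the form $(I-P)(W-S)$. We also write

$$R^{(q)}(A)=\min_{\operatorname{rank}(Z)\le q}R(A-Z),$$

which is the sum of all but the $q$ largest eigenvalues of $A\Sigma A^\top$.

**Regular features.** Let $\kappa\ge1$. We call $x$ *$(\kappa,j)$-regular* if there is a latent variable $\omega$, possibly constant, such that $\Sigma_\omega=\mathbb E[xx^\top\mid\omega]+\lambda I\preceq\kappa\Sigma$ and

$$\mathbb E\big[e^{-\theta\ell_B(x)}\mid\omega\big]\le\exp\big(-\theta\operatorname{tr}(B\Sigma_\omega B^\top)+\kappa j\theta^2\big) \tag{2}$$

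for all $\theta\ge0$ and all $B$ with $B\Sigma B^\top=I_j$. Informally, $j$ uncorrelated features are rarely all small together.

**Proposition 1.**

*(a) Let $x=Mz$, where $z$ has independent centered coordinates with variance $1$ and fourth moments at most $K$. Let $M$ be independent of $z$, with $MM^\top+\lambda I\preceq\beta\Sigma$ and $\beta\ge1$. Then $x$ is $(4K\beta^2,j)$-regular for every $j$.*

*(b) Let $x$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector, and let $\Sigma\succeq\sigma I$ with $\sigma>0$. Then $x$ is $(\max\{1,2\Lambda^2/\sigma\},j)$-regular for every $j$.*

*(c) If $\mathbb E\langle u,x\rangle^4\le K(\mathbb E\langle u,x\rangle^2)^2$ for all $u$, with $K\ge1$, then $x$ is $(K,1)$-regular.*

Only $xx^\top$ enters the problem, so a Gaussian mean may be multiplied by a random sign. Hence (a) covers every Gaussian with $\kappa=12$, and every Gaussian mixture with weights at least $1/\beta$. Part (b) covers the hidden layers of Lipschitz networks driven by Gaussian noise, and one may take $\sigma=\lambda$ when $\lambda>0$.

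Finally, $x$ is in *general position* if each $\langle u,x\rangle$ is either almost surely zero or almost surely non-zero.

## 4. Optimization

We treat the solver of the empirical problem as a black box. It is *$(\alpha,\eta)$-approximate* if it returns a feasible pair with empirical error at most $\alpha\,\mathrm{OPT}_n+\eta$. We add one eigendecomposition on held-out data.

**Algorithm 1** Fit and Repair

**Input:** $W$, independent batches $X_1,X_2$, rank $r$, spare rank $q$, family $\mathcal S$.

**Output:** $\hat L$ of rank at most $r+q$, and $\hat S\in\mathcal S$.

1. Run the solver on $X_1$ at rank $r$ to obtain $(L_1,\hat S)$.
2. Set $A=W-\hat S$ and discard $L_1$.
3. Form $\Sigma_n'$ from $X_2$. Let $Q$ project onto the leading $r+q$ eigenvectors of $A\Sigma_n'A^\top$.
4. Set $\hat L=QA$.

The second batch is used because overfitted directions can be invisible on the first.

**A special case.** Suppose $\lambda=0$ and the layer is *exactly compressible*, meaning that some feasible pair in (1) has zero error. In the *exact variant*, step 1 takes any feasible pair with zero error on $X_1$, and $Q$ projects onto the column space of $A[X_1,X_2]$.

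## 5. Theoretical Analysis

Throughout, $N=r+s+rs/(q+1)$, and $C$ denotes a sufficiently large absolute constant. All proofs are in the Supplementary Material below.

### 5.1. Arbitrary Layers

**Theorem 1.** *Let $r,s,q\ge0$ and $\varepsilon,\delta\in(0,1/2)$. Suppose that $x$ is $(\kappa,q+1)$-regular and*

$$n\ge C\kappa\,\varepsilon^{-4}\,(N+q+1)\,\ln(2r+2q+2)\,\ln\frac{mk}{\varepsilon\delta}. \tag{3}$$

*Then with probability at least $1-\delta$, for all $S\in\mathcal S$ and all orthogonal projections $P$ of rank at most $r$,*

$$R^{(q)}\big((I-P)(W-S)\big)\le(1+\varepsilon)\,R_n\big((I-P)(W-S)\big).$$

**Theorem 2.** *Suppose that $x$ is both $(\kappa,1)$-regular and $(\kappa,q+1)$-regular, that each batch has size $n$ satisfying (3), and that the solver is $(\alpha,\eta)$-approximate. Then with probability at least $1-\delta-\varepsilon^2/(N+1)$, Algorithm 1 returns*

$$R(W-\hat L-\hat S)\le(1+\varepsilon)(\alpha\,\mathrm{OPT}+\eta).$$

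**Remark 1.** For $q=0$ we have $N+1=(r+1)(s+1)$, and bounded kurtosis suffices. For $q=\lfloor\gamma r\rfloor$ with $0<\gamma\le1$, we have $N\le r+s+s/\gamma$. A fixed percentage of spare rank therefore brings the sample size down to the order of the number of parameters *per neuron*, up to logarithms.

**Remark 2.** Let $X_{\rm all}$ be any data set with $T$ columns, and let $g$ be standard Gaussian. The vector $X_{\rm all}\,g/\sqrt T$ is Gaussian and has the same second moments as the data. With $q=r$, Theorem 2 lets us replace the full data set by $\tilde O(\varepsilon^{-4}(r+s))$ random combinations, formed in one pass. This needs no assumption on the data.

### 5.2. Exactly Compressible Layers and Lower Bounds

In this subsection $\lambda=0$, and $\mathcal E$ is the range of $\Sigma$.

**Theorem 3.** *Suppose that the layer is exactly compressible.*

*(a) If $x$ has a density on $\mathcal E$, then the exact variant with batch sizes $\lfloor N\rfloor+1$ and $q$ almost surely has zero error.*

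*(b) If $x$ is in general position, the same holds with $q=0$ and one batch of size $(r+1)(s+1)$.*

For the lower bounds, $\mathcal S$ contains all matrices with at most $s$ non-zeros per row. A *compressor* is any measurable, possibly randomized, rule that sees $W$ and the sample. It returns $\hat L$ of rank at most $r+q$ and $\hat S$ with at most $s'$ non-zeros per row, where $s'\ge s$ is arbitrary.

**Theorem 4.** *Let $r,s\ge1$ and $q\ge0$. In each case below there are a matrix $W$ and a prior over feature distributions such that the layer is almost surely exactly compressible, while every compressor almost surely has positive error.*

*(a) The features are Gaussian and $n<\lfloor r+s+rs/(q+b)\rfloor$. Here $b\ge1$ is any integer such that $m\ge m_0:=r+q+b$ and $k\ge m_0\big(1+\frac{s}{q+b}+\frac{s'}{b}\big)$.*

*(b) The features are in general position and $n<(r+1)s$. Here $m\ge m_0:=r+q+1$ and $k\ge m_0(1+s+s')$.*

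Taking $b=1$ in (a) gives the lower bound $\lfloor N\rfloor$. For narrower layers, take $b=q+1$. When $q\le r$ and $s'=s$, this gives the lower bound $\lfloor N/2\rfloor$ as soon as $m\ge r+2q+1$ and $k\ge3N+1$.

Since $\mathrm{OPT}=0$ in these instances, they exclude every finite approximation ratio. Thus, for fixed $\varepsilon$ and $q\le r$, Theorem 2 is optimal for Gaussian features up to its two logarithms. Larger $q$ reduces $N$ by at most a further factor of two. Part (b) shows that the benefit of spare rank does require an assumption beyond general position.

**Remark 3.** The proofs of Theorems 1, 2 and 3(a) use sparsity only to count the parameters in a few rows. If $\mathcal S$ instead allows $c$ non-zeros in total, as in [22], they hold with $N=r+c/(q+1)$. They also hold as stated if each row of $S$ lies in one of at most $k^s$ images of $\mathbf R^s$ under polynomial maps of degree at most $k$. This includes Kronecker and tensor-train formats, with $s$ the number of parameters on which one row depends.

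## 6. Conclusion

For regular features, the calibration cost of low-rank and sparse compression is governed by $r+s+rs/(q+1)$. The two budgets play different roles. Spare rank removes the product term, while on wide enough layers spare sparsity does not.

Three questions remain. We do not know whether bounded kurtosis alone permits the additive rate. The noiseless bounds differ by $q+1$ samples. We also do not claim that the logarithms or the power of $\varepsilon$ in (3) are optimal.

## Supplementary Material

We write $j=q+1$, so that $jN=jr+(r+j)s$. We use four known results.

- **Sign patterns** [21, 7]. Any $M$ real polynomials of degree at most $\Delta$ in $d$ variables take at most $(8e\Delta M)^d$ sign patterns in $\{-,0,+\}^M$.
- **Matrix Chernoff** [19]. Consider independent positive semidefinite $p\times p$ matrices of norm at most $a$ whose expectations sum to $I$. Their sum is $\succeq(1-u)I$ except with probability $pe^{-u^2/(2a)}$.
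- **Brascamp–Lieb** [3]. If $v_i$ are unit vectors, $c_i>0$ and $\sum c_iv_iv_i^\top\preceq I$, then $\mathbb E\prod h_i(\langle v_i,g\rangle)^{c_i}\le\prod(\mathbb E h_i(\gamma))^{c_i}$ for $h_i\ge0$ and standard Gaussian $g,\gamma$. The case $\preceq I$ follows from the case $=I$ by adding constant functions.
- **Log-Sobolev** [8]. Under the standard Gaussian measure, $\operatorname{Ent}(e^F)\le\frac12\mathbb E\|\nabla F\|^2e^F$.

### A. Proof of Theorem 1

Write $\Sigma=HH^\top$, where $H\in\mathbf R^{k\times k'}$ has full column rank. Almost surely $\Sigma_n=H\Gamma H^\top$ with $\Gamma\succeq0$ and $\mathbb E\Gamma=I$. Thus

$$R(A)=\|AH\|_F^2,\qquad R_n(A)=\|AH\Gamma^{1/2}\|_F^2 .$$

Lemma 1 shows that the span of a few rows contains at most $q$ underestimated directions. Lemma 2 shows that a few rows witness the error of the whole layer.

**Lemma 1.** *Let $x$ be $(\kappa,j)$-regular, let $t\ge1$, and let $n\ge C\kappa\varepsilon^{-2}t(1+s/j)\ln\frac{mk}{\varepsilon\delta}$. With probability at least $1-\delta$, the following holds for every $S\in\mathcal S$. The quadratic form $\Gamma$, restricted to the span of any $t$ rows of $(W-S)H$, has at most $q$ eigenvalues below $1-\varepsilon$.*

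*Proof.* We may assume $t\le m$, $s\le k$ and $j\le k'$. Let $\mathcal B$ be the set of matrices with orthonormal rows of the form

$$Z(W-S)_IH,\qquad Z\in\mathbf R^{j\times t},\quad |I|=t,\quad S\in\mathcal S .$$

This set does not depend on the sample. If the conclusion fails, then $j$ orthonormal eigenvectors form some $B\in\mathcal B$ with $\|B\Gamma^{1/2}\|_F^2\le(1-\varepsilon)j$.

*A net for $\mathcal B$.* There are at most $m^tk^{ts}$ choices of $I$ and of the supports of its rows. For each choice, the entries of $B$ are polynomials of degree at most two in $d=t(j+s)$ variables. They lie in $[-1,1]$.

Divide $[-1,1]$ into $h=\lceil14k/(\varepsilon\sqrt\delta)\rceil$ equal intervals. The grid cell containing $B$ is determined by the signs of at most $jkh$ polynomials. Choose one member of $\mathcal B$ from each occupied cell. This gives a set $\mathcal B_0\subseteq\mathcal B$ with

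$$\ln|\mathcal B_0|\le t\ln m+ts\ln k+d\ln(16e\,jkh)=O\Big(t(j+s)\ln\frac{mk}{\varepsilon\delta}\Big).$$

Every $B\in\mathcal B$ is within Frobenius distance $2\sqrt{jk}/h$ of some $B_0\in\mathcal B_0$.

By Markov's inequality, $\operatorname{tr}\Gamma\le3k/\delta$ except with probability $\delta/3$. In that case $\|(B-B_0)\Gamma^{1/2}\|_F\le\varepsilon\sqrt j/4$. A failure of the conclusion then yields $B_0\in\mathcal B_0$ with

$$\|B_0\Gamma^{1/2}\|_F^2\le(1-\varepsilon/4)j. \tag{4}$$

*The union bound.* By matrix Chernoff, the latent variables of the samples satisfy $\frac1n\sum_i\Sigma_{\omega_i}\succeq(1-\varepsilon/8)\Sigma$, except with probability $ke^{-\varepsilon^2n/(128\kappa)}\le\delta/3$. Condition on such values.

Each $B_0$ equals $\tilde BH$ with $\tilde B\Sigma\tilde B^\top=I_j$. By (2) and the exponential Markov inequality with $\theta=\varepsilon/(16\kappa)$, the event (4) has probability at most

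$$\exp\big(-\theta\varepsilon jn/8+\kappa jn\theta^2\big)=\exp\Big(-\frac{\varepsilon^2jn}{256\kappa}\Big).$$

The sum over $\mathcal B_0$ is at most $\delta/3$. ∎

**Lemma 2.** *Let $A\in\mathbf R^{m\times k'}$, $\Gamma\succeq0$ and $0<\varepsilon<1/5$. Let $P$ be an orthogonal projection of rank at most $r$, and put $B=(I-P)A$. Let $\tau$ be the sum of all but the $q$ largest squared singular values of $B$. There is a matrix $B'$, with rows in the span of at most $t=\lceil C\varepsilon^{-2}(r+j)\ln(2r+2j)\rceil$ rows of $A$, such that*

$$\|B'\Gamma^{1/2}\|_F^2\le(1+\varepsilon)\|B\Gamma^{1/2}\|_F^2,\qquad \|B'\Pi\|_F^2\ge(1-5\varepsilon)\tau$$

*for every orthogonal projection $\Pi$ whose kernel has dimension at most $q$.*

*Proof.* If $\tau=0$, take $B'=0$. Otherwise let the columns of $U$ be an orthonormal basis for the span of the range of $P$ and the leading $q$ left singular vectors of $B$. Put $Y=(I-UU^\top)B$. Then

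$$U^\top Y=0,\qquad \|Y\|_F^2=\tau,\qquad \|U\|_F^2\le r+q .$$

*Sampling rows.* Each non-zero matrix among $U$, $Y$ and $B\Gamma^{1/2}$ defines a distribution on rows, proportional to squared row norms. Let $p$ be the average of these distributions. Let $D\in\mathbf R^{t\times m}$ have independent rows, each equal to $e_i^\top/\sqrt{tp_i}$ with probability $p_i$. For $M,M'$ among the three matrices, independence gives

$$\mathbb E\|M^\top D^\top DM'-M^\top M'\|_F^2\le\frac1t\sum_{i:\,p_i>0}\frac{\|M_i\|^2\|M_i'\|^2}{p_i}\le\frac3t\|M\|_F^2\|M'\|_F^2 .$$

Likewise, $\|DM\|_F^2$ has mean $\|M\|_F^2$ and variance at most $3\|M\|_F^4/t$. Each summand of $U^\top D^\top DU$ has norm at most $3(r+q)/t$. By the Markov, Chebyshev and matrix Chernoff inequalities, some $D$ satisfies all of the following:

1. $U^\top D^\top DU\succeq(1-\varepsilon)I$.
2. $\|U^\top D^\top DY\|_F\le\varepsilon\sqrt\tau$.
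3. $\|Y^\top D^\top DY-Y^\top Y\|_F\le\varepsilon\tau/\sqrt j$ and $\|DY\|_F^2\ge(1-\varepsilon)\tau$.
4. $\|DB\Gamma^{1/2}\|_F^2\le(1+\varepsilon)\|B\Gamma^{1/2}\|_F^2$.

Let $P'$ project onto the column space of $DP$, and set

$$B'=(I-P')DA=(I-P')DB .$$

The first expression shows that the rows of $B'$ lie in the span of the sampled rows of $A$. The second, with property 4, gives the first claim.

*The lower bound.* We have $B'=D(B-PV)$ for some $V$, and $B-PV=UF+Y$ for some $F$. By orthogonality and the Eckart–Young theorem,

$$\|F\Pi\|_F^2+\|Y\Pi\|_F^2=\|(B-PV)\Pi\|_F^2\ge\|B\Pi\|_F^2\ge\tau .$$

Since $\|I-\Pi\|_F\le\sqrt q$, property 3 gives

$$\|DY\Pi\|_F^2=\|DY\|_F^2-\|DY(I-\Pi)\|_F^2\ge\|Y\Pi\|_F^2-2\varepsilon\tau .$$

Property 2 gives $2\langle DUF\Pi,DY\Pi\rangle\ge-\varepsilon(\tau+\|F\Pi\|_F^2)$. Combining these with property 1,

$$\|B'\Pi\|_F^2\ge(1-2\varepsilon)\|F\Pi\|_F^2+\|Y\Pi\|_F^2-3\varepsilon\tau\ge(1-5\varepsilon)\tau .\qquad∎$$

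*Proof of Theorem 1.* Use both lemmas with $\varepsilon_0=\varepsilon/20$ and the value of $t$ from Lemma 2. Since $(r+j)(1+s/j)=N+j$, condition (3) implies the hypothesis of Lemma 1. Assume that its event holds.

Fix any $S$ and $P$, and apply Lemma 2 to $A=(W-S)H$. Then $\tau=R^{(q)}((I-P)(W-S))$. Let $\mathcal V$ be the span of the selected rows. Let the kernel of $\Pi$ be spanned by those eigenvectors of $\Gamma$ restricted to $\mathcal V$ whose eigenvalues are below $1-\varepsilon_0$. There are at most $q$ of them, and $v^\top\Gamma v\ge(1-\varepsilon_0)\|\Pi v\|^2$ for $v\in\mathcal V$. Hence

$$(1+\varepsilon_0)R_n\big((I-P)(W-S)\big)\ge\|B'\Gamma^{1/2}\|_F^2\ge(1-\varepsilon_0)\|B'\Pi\|_F^2\ge(1-6\varepsilon_0)\tau .$$

Finally, $(1+\varepsilon_0)/(1-6\varepsilon_0)\le1+\varepsilon$. ∎

### B. Proof of Theorem 2

Put $\varepsilon_1=\varepsilon/10$.

*A fixed residual.* Let $b$ be a row with $R(b)=1$. Letting $\theta\to0$ in (2) with $j=1$, Fatou's lemma gives $\operatorname{Var}(\ell_b\mid\omega)\le2\kappa$. The conditional mean lies in $[0,\kappa]$ and has expectation $1$. Therefore $\operatorname{Var}(\ell_b)\le3\kappa$. Adding standard deviations over rows gives $\operatorname{Var}(\ell_A)\le3\kappa R(A)^2$ for every fixed $A$. By Chebyshev's inequality,

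$$\Pr\big[R_n(A)>(1+\varepsilon_1)R(A)\big]\le\frac{3\kappa}{\varepsilon_1^2n}\le\frac{\varepsilon^2}{2(N+1)}. \tag{5}$$

*The first batch.* Apply (5) along a minimizing sequence in (1). Except with the probability in (5), the bound holds for infinitely many terms. Then $\mathrm{OPT}_n\le(1+\varepsilon_1)\mathrm{OPT}$.

Let $A=W-\hat S$, and let $P$ project onto the column space of $L_1$. Theorem 1, with parameters $\varepsilon_1$ and $\delta/2$, gives

$$R^{(r+q)}(A)\le R^{(q)}((I-P)A)\le(1+\varepsilon_1)R_n(A-L_1)\le(1+\varepsilon_1)^2(\alpha\,\mathrm{OPT}+\eta).$$

*The second batch.* Condition on $A$, and write $R_n'$ for the error on $X_2$. Let $Q^*$ be a projection of rank at most $r+q$ with $R((I-Q^*)A)=R^{(r+q)}(A)$. Apply Theorem 1 to the weight matrix $A$, with family $\{0\}$, rank $r+q$ and no spare rank. This needs only $(\kappa,1)$-regularity, and (3) supplies enough samples. By the choice of $Q$ and by (5),

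$$R((I-Q)A)\le(1+\varepsilon_1)R_n'((I-Q)A)\le(1+\varepsilon_1)R_n'((I-Q^*)A)\le(1+\varepsilon_1)^2R^{(r+q)}(A).$$

We have $(1+\varepsilon_1)^4\le1+\varepsilon$, and the four failure probabilities sum to at most $\delta+\varepsilon^2/(N+1)$. ∎

### C. Proof of Theorem 3

**(a)** Let $n=\lfloor N\rfloor+1$. We claim that almost surely, for all $A=W-S$ with $S\in\mathcal S$ and $\rho:=\operatorname{rank}(AX_1)\le r$,

$$\dim A\mathcal E\le\rho+q. \tag{6}$$

Suppose (6) fails. Then some set $I$ of $\rho+j$ rows of $A$ is linearly independent on $\mathcal E$. The left kernel of $A_IX_1$ has dimension at least $j$. So $ZA_IX_1=0$ for some $j\times(\rho+j)$ matrix $Z$ containing a $j\times j$ identity submatrix. The matrix $B=ZA_I$ has rank $j$ on $\mathcal E$.

There are finitely many choices of $\rho$, $I$, the supports, and the position of the identity. For each, $B=B(\varphi)$ is a polynomial in $d\le j\rho+(\rho+j)s\le jN<jn$ variables. The set

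$$\{(\varphi,X)\in\mathbf R^d\times\mathcal E^n:\ B(\varphi)\text{ has rank }j\text{ on }\mathcal E,\ B(\varphi)X=0\}$$

is a smooth manifold of dimension $d+n(\dim\mathcal E-j)<n\dim\mathcal E$. Its projection to $\mathcal E^n$ is a null set. Since $X_1$ has a density, (6) follows.

Now take $A=W-\hat S$, which has $\rho\le r$. While the observed vectors $Ax_i$ do not span $A\mathcal E$, each fresh sample almost surely enlarges their span. By (6), $q$ fresh samples suffice. Hence $QA=A$ on $\mathcal E$.

**(b)** Suppose $\dim A\mathcal E>\operatorname{rank}(AX_1)$, with the latter at most $r$. Then some combination of at most $r+1$ rows of $A$ vanishes on $X_1$ but not on $\mathcal E$. It lies in the span of at most $r+1$ rows of $W$ and $(r+1)s$ coordinate vectors.

There are finitely many such spans, each of dimension at most $(r+1)(s+1)$. View one as a space of functionals on $\mathcal E$. By general position, each sample almost surely lowers the dimension of the subspace vanishing on the samples so far, until it reaches zero. After $(r+1)(s+1)$ samples, no such combination exists. ∎

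### D. Proof of Theorem 4

**From compression to linear relations.** Let $m_0=r+q+b$. In each part we construct a random pair $(z,y)\in\mathbf R^a\times\mathbf R^{m_0}$, where $t:=k-a\ge m_0+m_0s'/b$.

The $m_0\times t$ matrices of rank at most $m_0-b$ have codimension $b(t-m_0+b)>m_0s'$. Hence a generic $G\in\mathbf R^{m_0\times t}$ has full row rank, and keeps rank above $m_0-b$ after any $m_0s'$ entries are changed. Fix such a $G$. Let the first $m_0$ rows of $W$ be $[0\ \ G]$, and let the others be zero. We ignore those other rows from now on. Set

$$x=(z,\ G^\dagger y+\xi),$$

where $\xi$ is an independent standard Gaussian on $\ker G$. Then $Wx=y$.

Suppose a compressor has zero error. The left kernel of $\hat L$ has dimension at least $b$, and that of $W-\hat S$ has dimension less than $b$. So we can compute $u$ with $u^\top\hat L=0$ and $f=u^\top(W-\hat S)\ne0$. Then $fx=0$ almost surely. Because of $\xi$, this forces $f=(v^\top,w^\top G)$. We have therefore computed

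$$(v,w)\ne0\quad\text{with}\quad\langle v,z\rangle+\langle w,y\rangle=0\ \text{ almost surely}. \tag{7}$$

The noise $\xi$ carries no information about the law of $(z,y)$. It remains to construct exactly compressible instances in which no relation (7) can be found.

**(a)** Put $p=q+b$ and $a=\lfloor m_0s/p\rfloor$. Draw a uniformly random subspace $\mathcal E_0\subset\mathbf R^{a+m_0}$ of dimension $r+a=\lfloor r+s+rs/p\rfloor$. Let $(z,y)$ be standard Gaussian on $\mathcal E_0$.

The subspace has codimension $p$. Write it as $\{\Phi y=\Psi z\}$ with $\Phi\in\mathbf R^{p\times m_0}$. Almost surely every $p$ columns of $\Phi$ are independent.

Assign to column $i\le a$ the rows $(i-1)p+1,\dots,ip$, taken modulo $m_0$. Since $ap\le m_0s$, each row is assigned at most $s$ times. Solve $\Phi S^*=\Psi$ column by column on these supports. Then $y-S^*z$ lies in $\ker\Phi$, which has dimension $r$. So the layer is exactly compressible.

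Given $n<r+a$ samples, the conditional law of $\mathcal E_0$ is invariant under rotations fixing them. Thus $\mathcal E_0$ is their span plus a uniformly random non-zero subspace of the orthogonal complement. Any non-zero vector computed from the samples is orthogonal to $\mathcal E_0$ with probability zero. This rules out (7).

**(b)** Take $b=1$ and $a=m_0s$. Let $\pi:\mathbf R\to\mathbf R^s$ be a polynomial of degree at most $r$, whose $(r+1)s$ coefficients are drawn as independent standard Gaussians. For each sample, draw $\zeta$ uniformly from $[-1,0]$ and a standard Gaussian $g\in\mathbf R^s$. For $i=1,\dots,m_0$, set

$$z_i=\frac{g}{i-\zeta}\in\mathbf R^s,\qquad y_i=\frac{\langle g,\pi(\zeta)\rangle}{i-\zeta}.$$

The vector $x$ is an analytic function of $(\zeta,g,\xi)$, so it is in general position. Moreover,

$$y_i-\langle\pi(i),z_i\rangle=-\Big\langle g,\frac{\pi(i)-\pi(\zeta)}{i-\zeta}\Big\rangle$$

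is a polynomial in $i$ of degree at most $r-1$. These residual vectors lie in a fixed subspace of dimension $r$, so the layer is exactly compressible.

Write $v=(v_1,\dots,v_{m_0})$ with $v_i\in\mathbf R^s$. A relation (7) gives the identity of rational functions

$$\sum_i\frac{v_i}{i-\zeta}=-\pi(\zeta)\sum_i\frac{w_i}{i-\zeta}.$$

If $w=0$ then $v=0$. So $w\ne0$, and the relation determines $\pi$.

Even when $\zeta$ and $g$ are revealed, each sample gives only one linear equation on the coefficients of $\pi$. For $n<(r+1)s$, the conditional law of $\pi$ has no atoms. It is therefore identified with probability zero. ∎

### E. Proof of Proposition 1

**(a)** We first show that, for a fixed matrix $F$ with $FF^\top\preceq I$,

$$\mathbb E e^{-\theta\|Fz\|^2}\le\exp\big((-\theta+4K\theta^2)\|F\|_F^2\big). \tag{8}$$

Let $\phi_i$ be the characteristic function of $z_i$, and let $z_i'$ be an independent copy. Since $K\ge1$,

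$$|\phi_i(u)|^2=\mathbb E\cos\big(u(z_i-z_i')\big)\le1-u^2+Ku^4/3 .$$

Let $f_i$ be the non-zero columns of $F$, and put $c_i=\|f_i\|^2\le1$. The Gaussian Fourier transform and Brascamp–Lieb give

$$\mathbb E e^{-\theta\|Fz\|^2}\le\mathbb E\prod_i\big|\phi_i(\sqrt{2\theta}\langle f_i,g\rangle)\big|\le\prod_i(\mathbb Eh_i(\gamma))^{c_i},$$

where $h_i(\gamma)=|\phi_i(\sqrt{2\theta c_i}\,\gamma)|^{1/c_i}$. As $u\mapsto\min\{1,e^u\}$ is $1$-Lipschitz,

$$h_i(\gamma)\le\min\big\{1,e^{-\theta\gamma^2+\frac23K\theta^2\gamma^4}\big\}\le1-\theta\gamma^2+\big(\tfrac12+\tfrac23K\big)\theta^2\gamma^4 .$$

Hence $\mathbb Eh_i\le e^{-\theta+4K\theta^2}$, which proves (8).

Take $\omega=M$, and apply (8) to $F=BM/\sqrt\beta$ with $\beta\theta$ in place of $\theta$. Since $\|F\|_F^2\le j$, multiplying by $e^{-\theta\lambda\|B\|_F^2}$ gives (2) with $\kappa=4K\beta^2$.

**(b)** Take $\omega$ constant, and view $F=\ell_B(x)$ as a function of the Gaussian vector. The operator norm of $B$ is at most $\sigma^{-1/2}$. So $\|\nabla F\|^2\le4aF$, where $a=\Lambda^2/\sigma$.

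The function $\psi(\theta)=-\ln\mathbb Ee^{-\theta F}$ is concave, with $\psi(0)=0$ and $\psi'(0)=j$. The log-Sobolev inequality for $-\theta F$ gives

$$\psi-\theta\psi'\le2a\theta^2\psi'\le2aj\theta^2 .$$

Thus $(\psi/\theta)'\ge-2aj$, and $\psi(\theta)\ge j\theta-2aj\theta^2$.

**(c)** Take $\omega$ constant. A row $b$ with $R(b)=1$ has $\mathbb E\ell_b^2\le K$. Therefore $\mathbb Ee^{-\theta\ell_b}\le1-\theta+K\theta^2/2\le e^{-\theta+K\theta^2}$. ∎
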